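\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\newcommand{\eu}[1]{\|#1\|_{\mathrm E}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Gn}{\Gamma_{\mathrm{near}}}
\newcommand{\Gf}{\Gamma_{\mathrm{far}}}

\title{The overlapping function under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overlapping function $S_n$ is the length of the longest proper prefix of an $n$-string which is also a suffix. Abadi and Lambert proved that, for independent and identically distributed letters, it has a limiting distribution with an exponential tail. We determine what remains true when only every $d\ge4$ letters are independent. For each non-degenerate marginal on a finite alphabet and for $n\ge 8k$, the largest possible value of $\P(S_n\ge k)$ has order $k^{1-\lfloor d/4\rfloor}$. For stationary mixing processes, $8$-wise independence implies that $S_n$ converges in distribution and that $S_n/n\to0$ almost surely. The number $8$ cannot be lowered: we construct a stationary, mixing, $7$-wise independent sequence of fair bits for which both conclusions fail.
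\end{abstract}
\noindent{\bf Running head} Overlaps under limited independence\\
{\bf Subject class} 60C05, 60F05, 60G10, 37A50

\section{Introduction}

Take a string of $n$ letters from an alphabet $\C$. Its \emph{overlapping function} $S_n$ is the length of its longest proper prefix which is also a suffix, and $T_n=n-S_n$ is its \emph{first return}. These functions tell how soon the string can occur again, and for this reason they appear in the study of Poincar\'e recurrence. For ergodic measures of positive entropy over a finite alphabet, $T_n/n\to1$ almost surely \cite{STV,ACS}.

Abadi and Lambert \cite{AL} described the fluctuations in this law when the letters are independent, with common distribution $\theta=(p_\alpha)$. They proved that $S_n$ converges in distribution, and that the tail of the limit at $k$ has order $m_2^k$, where $m_2=\sum p_\alpha^2$. For uniform letters, Holub and Shallit \cite{HS} showed that the mean of $S_n$ converges, and computed its limit. Abadi, Gallo and Rada-Mora \cite{AGR} extended the convergence in distribution to a class of $\beta$-mixing processes, and showed that ergodicity alone does not imply it.

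The term $m_2^k$ is the probability of an event that involves only $2k$ letters, however long the string is. This suggests asking how much of the product structure the theorem of \cite{AL} needs. We therefore assume only that every $d$ letters are independent with law $\theta$. This hypothesis is not covered by the works above, since for every $d$ there are mixing $d$-wise independent processes of zero entropy \cite{Fl}. For the central limit theorem, no finite $d$ is enough, even under stationarity and mixing \cite{BP,We}. For the overlapping function we find that a finite $d$ is enough, and we find the smallest one.

Our first result concerns the tail. For a finite alphabet, $d\ge4$ and $n\ge8k$, the largest possible value of $\P(S_n\ge k)$ is
\[
k^{1-\lfloor d/4\rfloor},
\]
up to factors that depend only on $d$ and $\theta$. So the exponential tail is lost for every finite $d$. Uniformly over $d$-wise independent measures, $S_n$ is tight exactly when $d\ge8$, and has bounded mean exactly when $d\ge12$.

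Our second result concerns a single process. If it is stationary, mixing and $8$-wise independent, then $S_n$ converges in distribution and $T_n/n\to1$ almost surely. We construct a stationary, mixing, $7$-wise independent sequence of fair bits for which neither holds.

The upper bounds come from a routine moment estimate and a union bound. The work is in the lower bounds, which say that this union bound is sharp. The largest probability of one overlap of a prescribed size reduces, for fair bits, to the largest probability that bits with limited independence are all equal to one. That problem is well understood \cite{ABI,BGP,PYY}, but it gives a bound which is too small by a factor $k$. We follow the plan of O'Donnell and Zhao \cite{OZ}, who mix a given law with a second law that has opposite moments of low order. They obtain the second law from a bound on the Euclidean norm of these moments, which in our problem still loses a factor $\sqrt k$. We remove the loss by working with operator norms, using the classical calculus of Gaussian chaos \cite{Ja,PT}. As in \cite{BP}, the infinite process is built in stages, on larger and larger scales.

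Section 2 fixes the notation. The results are stated in Section 3, with two examples. The auxiliary lemmas are in Section 4, and the bounds and their corollaries are proved in Section 5. Section 6 constructs the $7$-wise independent process.

\section{Notation and definitions}

The alphabet $\C$ is finite or countable, and $\theta=(p_\alpha)_{\alpha\in\C}$ is a probability vector with $0<p_\alpha<1$ for all $\alpha$. Thus $m_2<1$. We write $x_a^b=(x_a,\dots,x_b)$.

\begin{defn}
For $1\le k<n$, let $R_n(k)$ be the event $\{x_1^k=x_{n-k+1}^n\}$. Then $S_n$ is the largest $k$ for which $R_n(k)$ occurs, and $S_n=0$ if there is none.
\end{defn}

\begin{defn}
A probability measure on $\C^n$ or on $\C^\Z$ is \emph{$d$-wise independent} if any $d$ or fewer coordinates are independent, each with law $\theta$.
\end{defn}

A measure on $\C^\Z$ is \emph{finitely dependent}, with range $R$, if any two sets of coordinates at distance larger than $R$ are independent. A stationary measure $\P$ is \emph{mixing} if $\P(E\cap\tau^{-n}E')\to\P(E)\P(E')$ for all cylinders $E,E'$, where $\tau$ is the shift. For a stationary $\mu$, a \emph{$\mu$-string} is a random string with the law of consecutive coordinates under $\mu$.

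\begin{defn}
Let $I$ be a finite set. A \emph{tensor of order $t$} is a function $A:I^t\to\R$. Its Euclidean norm is $\eu A$. It is \emph{off-diagonal} if it vanishes whenever two indices coincide. If we split the $t$ indices into two \emph{non-empty} groups, rows and columns, we get a matrix called a \emph{flattening} of $A$. We denote by $\|A\|$ the largest operator norm of a flattening.
\end{defn}

Clearly $\eu{A(i,\cdot)}\le\|A\|\le\eu A$ for all $i\in I$. If the matrices $X_z$ have pairwise orthogonal ranges, or if their transposes do, then
\begin{equation}\label{orth}
\Big\|\sum_z X_z\Big\|_{\mathrm{op}}^2\le\sum_z\op{X_z}^2 .
\end{equation}
If both conditions hold, the norm of the sum is $\max_z\op{X_z}$.

Throughout, $d\ge4$ and
\[
r=\lfloor d/4\rfloor .
\]
The letters $c,C$ denote positive constants that depend only on $d$ and $\theta$, and may change from line to line.

\section{Results}

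The first theorem gives the order of the heaviest possible tail.

\begin{teo}\label{tail}
There are constants $c,C>0$, depending only on $d$ and $\theta$, with the following properties.
\begin{itemize}
\item[a)] Every $d$-wise independent measure satisfies, for $1\le k<n$,
\[
\P(S_n\ge k)\le C\,k^{1-r}.
\]
\item[b)] Let $\C$ be finite. For every $k\ge1$ and $n\ge8k$ there is a stationary, finitely dependent, $d$-wise independent measure such that
\[
\P(S_n\ge k)\ge c\,k^{1-r}.
\]
\end{itemize}
\end{teo}

It has the following consequences for the moments and for the limit theorems.

\begin{cor}\label{moments}
Let $\C$ be finite and $\beta>0$. The supremum of $\E S_n^\beta$, over all $n$ and all $d$-wise independent measures, is finite if and only if $\beta<r-1$. For the mean, this happens if and only if $d\ge12$.
\end{cor}

\begin{cor}\label{eight}
Under any $8$-wise independent measure on $\C^\Z$, the sequence $(S_n)$ is tight and $T_n/n\to1$ almost surely. If the measure is also stationary and mixing, then $S_n$ converges in distribution.
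\end{cor}

The measure in Theorem \ref{tail} $b)$ depends on $n$ and $k$, so it does not yet show that Corollary \ref{eight} is optimal. The second theorem does.

\begin{teo}\label{seven}
Let $\C=\{-1,1\}$ and $\theta=(1/2,1/2)$. There is a stationary, mixing, $7$-wise independent measure $\P$ on $\C^\Z$ such that
\begin{itemize}
\item[a)] $\limsup_{n}\P(S_n\ge k)\ge2^{-12}$ for every $k$. Hence $(S_n)$ is not tight and does not converge in distribution.
\item[b)] $\liminf_n T_n/n\le7/8$ almost surely.
\end{itemize}
\end{teo}

\begin{rem}
By \cite{STV,ACS}, a measure as in Theorem \ref{seven} must have zero entropy. We have not tried to optimize the numbers $2^{-12}$ and $7/8$.
\end{rem}

\subsection{Examples}

In both examples the letters are fair signs.

\begin{ex}[An explicit upper bound]
Under $8$-wise independence, the $j$ products $x_ix_{n-j+i}$, $1\le i\le j$, are $4$-wise independent fair signs. Their sum has fourth moment at most $3j^2$, and equals $j$ on $R_n(j)$. So $\P(R_n(j))\le3/j^2$, and $\P(S_n\ge k)\le3/(k-1)$ for $k\ge2$. By Theorem \ref{tail}, the order $1/k$ cannot be improved even under $11$-wise independence. Under full independence the order is $2^{-k}$.
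\end{ex}

\begin{ex}[What the known constructions give]
There are $(2r+1)$-wise independent fair signs $w_1,\dots,w_k$ which all equal $1$ with probability at least $ck^{-r}$ \cite{ABI}. For $n\ge2k$, take $x_1^{n-k}$ uniform and independent of $w$, and put $x_{n-k+i}=w_ix_i$. This string is $(4r+3)$-wise independent, and $\P(R_n(k))\ge ck^{-r}$. Averaging such laws over the sizes from $k$ to $2k$ does not improve the bound.

Alternatively, for $n\ge4k$, start from the law that copies a prefix of uniform length in $[k,2k]$ to the end of the string, with a fair sign. Its moments of orders $1$ to $4r+3$ have Euclidean norm of order $k^{r-1/2}$. The correction of \cite{OZ} then gives $\P(S_n\ge k)\ge ck^{1/2-r}$. For $d=7$ both bounds tend to zero, so neither rules out tightness.
\end{ex}

\section{Tools for the proofs}

We begin with two properties of the norm $\|\cdot\|$.

\begin{lem}\label{tensor}
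\begin{itemize}
\item[a)] Fix an equivalence relation on $I$. Replacing by zero all entries of a tensor of order $t$ that have two equivalent indices multiplies its norm by at most $2^{t(t-1)/2}$.
\item[b)] Let $G$ be a connected multigraph without loops on $\{1,\dots,t\}$, $t\ge2$. Suppose that each vertex $e$ carries a tensor $A_e$, with one free index $i_e$ and one index for each edge at $e$. Let $A_G(i_1,\dots,i_t)$ be the product of these tensors, summed over the indices of the edges. Then $\|A_G\|\le\prod_e\|A_e\|$.
\end{itemize}
\end{lem}

\begin{proof}
$a)$ Give independent fair signs to the equivalence classes, and let $\epsilon_i$ be the sign of the class of $i$. Then $\mathbf 1\{i\sim j\}=\E\,\epsilon_i\epsilon_j$. Multiplication by $\epsilon_{i_e}\epsilon_{i_f}$ preserves the norm. So multiplication by $1-\mathbf 1\{i_e\sim i_f\}$ at most doubles it, and we do this once for each pair $e<f$.

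$b)$ Fix a flattening. Call $e$ an input if $i_e$ is a column index, and an output otherwise. List first the inputs, by decreasing graph distance to the set of outputs. Then list the outputs, by increasing distance to the set of inputs. Every input has a later neighbour, and every output has an earlier one. Orient the edges from earlier to later vertices.

View $A_e$ as a matrix whose columns are the incoming edges, together with $i_e$ if $e$ is an input. Its rows are the outgoing edges, together with $i_e$ if $e$ is an output. Both groups are non-empty, so this matrix has norm at most $\|A_e\|$. The flattening of $A_G$ is the composition of these matrices in the listed order, each tensored with an identity.
\end{proof}

The next lemma produces bounded random variables with prescribed joint cumulants $\kappa$. What matters is that $\eta_0$ does not depend on the number of variables.

\begin{lem}\label{cumul}
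There is $\eta_0>0$, depending only on $d$, with the following property. Let $K_2,\dots,K_d$ be symmetric off-diagonal tensors on a finite set $I$, where $K_t$ has order $t$ and $\|K_t\|\le\eta_0$. Then there are centered random variables $(Y_i)_{i\in I}$ with values in $[-1,1]$ such that
\[
\kappa(Y_{i_1},\dots,Y_{i_t})=K_t(i_1,\dots,i_t)
\]
for $2\le t\le d$ and all distinct $i_1,\dots,i_t$.
\end{lem}

\begin{proof}
In this proof the constants depend only on $d$. Let $(g_i)_{i\in I}$ be independent standard Gaussian variables. Every $F\in L^2$ has an expansion in Wick products
\[
F=\sum_{a\ge0}\frac1{a!}\sum_{j\in I^a}F^{(a)}(j)\,{:}g_{j_1}\cdots g_{j_a}{:}
\]
with symmetric kernels $F^{(a)}$. We use four standard facts; see \cite[Chapters 3--5]{Ja} and \cite[Chapter 7]{PT}.
\begin{itemize}
\item[(i)] $\|F\|_{L^2}^2=\sum_a\eu{F^{(a)}}^2/a!$. If $F$ is smooth, with derivatives of polynomial growth, then $F^{(a)}(j)=\E\,\partial_{j_1}\cdots\partial_{j_a}F$.
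\item[(ii)] The $L^d$ norm of the $a$-th term is at most $(d-1)^{a/2}$ times its $L^2$ norm.
\item[(iii)] For $0<\rho<1$, the Mehler operator $P_\rho$, which multiplies $F^{(a)}$ by $\rho^a$, is a contraction of $L^\infty$.
\item[(iv)] For polynomials $F_1,\dots,F_t$ with $t\ge2$, the cumulant $\kappa(F_1,\dots,F_t)$ is a sum over the connected multigraphs without loops on $\{1,\dots,t\}$. A graph with edge multiplicities $n_{ef}$ and degrees $a_e$ contributes the product of the kernels $F_e^{(a_e)}$, summed over the indices of the edges and divided by $\prod_{e<f}n_{ef}!$.
\end{itemize}
For a family $F=(F_i)_{i\in I}$ we regard $F^{(a)}(i,j)=F_i^{(a)}(j)$ as a tensor of order $a+1$, and put
\[
[F]=\sup_{a\ge1}\ d^{\,a}\,\|F^{(a)}\|/\sqrt{a!}\, .
\]

\emph{Step 1: a bound for cumulants.} Let $2\le t\le d$. For families $F^1,\dots,F^t$ with $[F^e]<\infty$, we claim that
\begin{equation}\label{multi}
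\big\|\big(\kappa(F^1_{i_1},\dots,F^t_{i_t})\big)_{i_1,\dots,i_t}\big\|\le C\prod_e[F^e].
\end{equation}
By (i) and (ii) the expansions converge in $L^d$, so (iv) extends to them. The multinomial bound $a_e!\le d^{\,a_e}\prod_{f\ne e}n_{ef}!$ gives
\[
\frac{\prod_e d^{-a_e}\sqrt{a_e!}}{\prod_{e<f}n_{ef}!}\le\prod_{e<f}d^{-n_{ef}} .
\]
The right side is summable over all multiplicities, and Lemma \ref{tensor} $b)$ gives \eqref{multi}.

\emph{Step 2: truncation.} Let $A=(A_2,\dots,A_d)$ be symmetric off-diagonal tensors with $\|A_t\|\le\varepsilon\le1$. Put
\[
V_i=\sum_{t=2}^d\frac1{(t-1)!}\sum_{l\in I^{t-1}}A_t(i,l)\,g_{l_1}\cdots g_{l_{t-1}},
\qquad W_i=\sin V_i-V_i .
\]
Then $V^{(t-1)}=A_t$, and $\|V_i\|_{L^2}\le2\varepsilon$. We claim that
\begin{equation}\label{trunc}
\|W^{(a)}\|\le C\,2^a\sqrt{a!}\;\varepsilon^2\qquad(a\ge1).
\end{equation}

Fix a flattening of $W^{(a)}(i,j_1,\dots,j_a)$. By transposition and symmetry we may assume that $i$ is a row index and $j_1$ is a column index. We have $\partial_{j_1}W_i=Z_i\,\partial_{j_1}V_i$, where $Z_i=\cos V_i-1$ satisfies $\|Z_i\|_{L^2}\le2\varepsilon$. Apply Leibniz's rule to the remaining derivatives. Then use the Gaussian integration by parts $\E[g_{l_1}\cdots g_{l_s}F]=\E\,\partial_{l_1}\cdots\partial_{l_s}F$, which holds for distinct $l_1,\dots,l_s$. We get
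\[
W^{(a)}(i,j)=\sum_{t,B}\frac1{s!}\sum_{l\in I^s}A_t(i,j_1,j_B,l)\,Z_i^{(|B'|+s)}(j_{B'},l).
\]
Here $B\subset\{2,\dots,a\}$, $B'$ is its complement in that set, and $s=t-2-|B|\ge0$.

The matrix of the term $(t,B)$ is a composition of two maps. The first applies $A_t$ to its column indices, which include $j_1$, and produces $l$ and its row indices, which include $i$. It has norm at most $\varepsilon$. The second is block diagonal in $i$. For each $i$ it applies the kernel of $Z_i$ to $l$ and to the remaining column indices. Its norm is at most
\[
\max_i\eu{Z_i^{(|B'|+s)}}\le2\varepsilon\sqrt{(a+d)!}\, ,
\]
by (i). There are at most $Ca^d$ terms, and \eqref{trunc} follows.

\emph{Step 3: a fixed point.} Let $\rho=1/(2d)$ and $U_i=\sin g_i$, and define
\[
F_i=U_i+P_\rho\sin V_i=U_i+P_\rho V_i+P_\rho W_i .
\]
By (iii), $|F_i|\le2$. The tensor $U^{(a)}$ vanishes unless all its indices are equal, and its entries are bounded by $1$. Together with Step 2, this gives
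\[
[U]\le C,\qquad[P_\rho V]\le C\varepsilon,\qquad[P_\rho W]\le C\varepsilon^2 .
\]

Expand $\kappa(F_{i_1},\dots,F_{i_t})$ by multilinearity, for distinct indices. The $U_i$ are independent and centered, so the term containing only $U$ vanishes. For the same reason, and since $\E\,g_i\sin g_i=e^{-1/2}$,
\[
\kappa(P_\rho V_{i_1},U_{i_2},\dots,U_{i_t})=\E[(P_\rho V_{i_1})U_{i_2}\cdots U_{i_t}]
=(\rho/\sqrt e)^{t-1}A_t(i_1,\dots,i_t).
\]
There are $t$ terms of this kind. Every other term contains $W$, or contains $V$ at least twice. So on distinct indices the cumulant equals $c_tA_t+\mathcal R_t(A)$, where $c_t=t(\rho/\sqrt e)^{t-1}$ and $\mathcal R_t(A)$ is symmetric and off-diagonal. By \eqref{multi} and Lemma \ref{tensor} $a)$, $\|\mathcal R_t(A)\|\le C\varepsilon^2$. By dominated convergence, $\mathcal R_t$ is continuous in $A$.

Choose $\varepsilon$ with $C\varepsilon^2\le c_t\varepsilon/2$, and then $\eta_0$ with $4^t\eta_0\le c_t\varepsilon/2$, for $2\le t\le d$. The continuous map
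\[
A\mapsto\big(c_t^{-1}(4^tK_t-\mathcal R_t(A))\big)_{2\le t\le d}
\]
sends the compact convex set $\{\max_t\|A_t\|\le\varepsilon\}$ into itself. By Brouwer's theorem it has a fixed point. For this $A$, take $Y_i=(F_i-\E F_i)/4$.
\end{proof}

We shall use the lemma in terms of moments.

\begin{lem}\label{mom}
There is $\eta>0$, depending only on $d$, with the following property. Let $M_1,\dots,M_d$ be symmetric off-diagonal tensors of orders $1,\dots,d$ such that
\[
M_1=M_2=M_3=0,\qquad\|M_t\|\le\eta\ \ (4\le t\le d),\qquad\eu{M_t}\le\eta\ \ (t\le d-4).
\]
Then there are random variables $Y_i\in[-1,1]$ with $\E\,Y_{i_1}\cdots Y_{i_t}=M_t(i_1,\dots,i_t)$ for $1\le t\le d$ and all distinct $i_1,\dots,i_t$.
\end{lem}

\begin{proof}
On distinct indices, the cumulants that correspond to these moments are
\[
K_t(i)=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{B\in\Pi}M_{|B|}(i_B),
\]
where $\Pi$ runs over the partitions of $\{1,\dots,t\}$. In a non-zero term with two or more blocks, every block has size between $4$ and $d-4$. For $\eta\le1$, such a product has Euclidean norm at most $\eta^2$. Thus $\|K_t\|\le C\eta$, and Lemma \ref{cumul} applies when $\eta$ is small.
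\end{proof}

An overlap asks for equal letters along the edges of a matching. The next lemma imposes many such patterns within one $d$-wise independent law.

\begin{lem}\label{match}
Let $\C$ be finite. Let $(G_z)$ be matchings on $\{1,\dots,n\}$, no two with a common edge, and let $G_z$ have $j_z\ge1$ edges. Let $\pi_z\ge0$ satisfy
\begin{equation}\label{weights}
\sum_z\pi_z\le1,\qquad\max_z\pi_zj_z^{\,r}\le1,\qquad\sum_z\pi_z^2j_z^{\,2r-1}\le1 .
\end{equation}
Then there is a $d$-wise independent law $\P$ on $\C^n$ with $\P\ge c\sum_z\pi_z\P_z$. Here $\P_z$ is a probability measure under which the two ends of each edge of $G_z$ carry the same letter.
\end{lem}

\begin{proof}
We may assume $d=4r+3$. Let $1,\phi_1,\dots,\phi_{q-1}$ be an orthonormal basis of $L^2(\theta)$, and let $I=\{1,\dots,n\}\times\{1,\dots,q-1\}$. Define the moment tensors of a law on $\C^n$ by the entries $\E\prod_e\phi_{h_e}(x_{i_e})$ when the sites $i_e$ are distinct, and zero otherwise. A law is $d$-wise independent exactly when these tensors vanish in orders $1$ to $d$.

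\emph{The planted laws.} Let $p=\min p_\alpha$. For $-p\le\lambda\le1$, the numbers
\[
(1-\lambda)p_\alpha p_{\alpha'}+\lambda p_\alpha\mathbf 1\{\alpha=\alpha'\}
\]
form a law of a pair of letters, with marginals $\theta$. Under it, $\phi_h(\alpha)\phi_{h'}(\alpha')$ has mean $\lambda\mathbf 1\{h=h'\}$. We let $\lambda$ be random. It takes the values $1,\ p/2,\ -p$ with probabilities proportional to $p(1-w),\ 2w,\ 1$, where
\[
w=\frac{1-p^{2r}}{1-(p/2)^{2r}}\in(0,1).
\]
Direct substitution gives $\E\lambda=\E\lambda^{2r+1}=0$.

To define $\nu_z$, draw $\lambda$ once. Then fill the edges of $G_z$ independently with the above law, and the other sites independently with law $\theta$. Let $\P_z$ be the law obtained when $\lambda=1$. Then $\nu_z\ge c\P_z$.

\emph{Their moments.} Let $H_z$ be the symmetric $I\times I$ matrix with entry $1$ at $((i,h),(i',h))$ when $\{i,i'\}\in G_z$, and $0$ elsewhere. We have $\op{H_z}\le1$ and $\eu{H_z}^2\le Cj_z$. As vectors, the $H_z$ are pairwise orthogonal.

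Let $N_t$ be the moment tensors of $\sum_z\pi_z\nu_z$. They vanish for odd $t$. On distinct sites, $N_{2s}$ equals $\E\lambda^s$ times a sum of copies of $\sum_z\pi_zH_z^{\otimes s}$, one for each pairing of the $2s$ indices. By the choice of $\lambda$, only $2\le s\le2r$ remains. For $s\le2r-1$, orthogonality and \eqref{weights} give $\eu{N_{2s}}\le C$.

Now let $s=2r$ and fix a flattening of $\sum_z\pi_zH_z^{\otimes2r}$. Say that $a$ of the pairs lie in the rows, $b$ lie in the columns, and the others are split. The summand $z$ has norm at most $C\pi_zj_z^{(a+b)/2}$. There are three cases.
\begin{itemize}
\item If $a=b=0$, the sum has norm at most $C\sum_z\pi_z$.
\item If $a,b\ge1$, the summands have orthogonal ranges, and so do their transposes. The norm is at most $C\max_z\pi_zj_z^{\,r}$.
\item If exactly one of $a,b$ is zero, some pair is split, so $a+b\le2r-1$. By \eqref{orth}, the squared norm is at most $C\sum_z\pi_z^2j_z^{\,2r-1}$.
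\end{itemize}
So $\|N_{4r}\|\le C$, by \eqref{weights} and Lemma \ref{tensor} $a)$.

\emph{The correction.} Choose $\gamma>0$ with $\gamma\sum_h|\phi_h|\le1$. For a small $\varepsilon\in(0,1)$, depending only on $d$ and $\theta$, Lemma \ref{mom} gives variables $Y_{i,h}$ with moments $M_t=-\varepsilon\gamma^{-t}N_t$. Given $Y$, draw the letters independently, with $x_i=\alpha$ having probability
\[
p_\alpha\Big(1+\gamma\sum_hY_{i,h}\phi_h(\alpha)\Big).
\]
The resulting law $\nu^*$ has moment tensors $-\varepsilon N_t$. Therefore
\[
\P=\frac{\nu^*+\varepsilon\sum_z\pi_z\nu_z}{1+\varepsilon\sum_z\pi_z}
\]
is $d$-wise independent, and $\P\ge c\sum_z\pi_z\P_z$.
\end{proof}

The last tool turns a law on pairs of strings into a stationary process with long overlaps. Let $J$ be a multiple of $8$. For $u\in\C^J$, let $u^{[z]}$ be the rotation $u^{[z]}_i=u_{i+z}$, with indices in $\Z_J$. Put
\[
\mathcal E_J=\{(u,v):\ v=u^{[z]}\text{ for some }J/8\le z\le J/4\}.
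\]

Suppose that $J\le n$ and that $n$ divides $N$. For each
\[
o=2ne+Jf,\qquad0\le e<N/n,\quad0\le f<\lfloor n/J\rfloor,
\]
we form a \emph{cell}, made of a left block $o+\{1,\dots,J\}$ and a right block $o+n+\{1,\dots,J\}$. The cells are disjoint subsets of $\{1,\dots,2N\}$, and there are at least $N/(2J)$ of them. Given a law $Q$ on $\C^J\times\C^J$, let $\nu(Q,n)$ be the law on $\C^{2N}$ which fills the cells independently according to $Q$, and the remaining sites independently according to $\theta$.

Finally, let $\mu$ be a measure on $\C^\Z$ and $\nu$ a law on $\C^{2N}$. Attach independent uniform variables to the integers. Call $i$ a \emph{marker} if its variable exceeds all others at distance less than $2N$. Markers are at least $2N$ apart, and a given site is a marker with probability $1/(4N-1)$. Draw a background sequence from $\mu$, and for every marker $i$ replace $x_{i+1}^{i+2N}$ by an independent string of law $\nu$. We denote the law of the result by $\mu[\nu]$.

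\begin{lem}\label{station}
\begin{itemize}
\item[a)] If $\mu$ is stationary and finitely dependent, so is $\mu[\nu]$. If $\mu$ and $\nu$ are $d$-wise independent, so is $\mu[\nu]$.
\item[b)] Suppose that $\nu\ge\sum_mw_m\,\nu(Q_m,n_m)$, where $w_m\ge0$ and $Q_m$ has blocks of length $J_m$. Then
\[
\mu[\nu]\Big(\bigcup_m\{S_{n_m}\ge J_m/8\}\Big)\ge\frac1{16}\sum_mw_m\,Q_m(\mathcal E_{J_m}).
\]
\end{itemize}
\end{lem}

\begin{proof}
$a)$ The process is a function of finite range, commuting with the shift, of the background and of an independent i.i.d.\ sequence. Given the markers, it consists of independent $d$-wise independent pieces.

$b)$ Suppose that the cell at $o$ carries $(u,u^{[z]})$ with $J/8\le z\le J/4$, and let $J/4\le a\le3J/4$. The string on the sites $o+a+1,\dots,o+a+n$ begins with $u_{a+1}^{a+z}$. It ends with the letters $a-z+1,\dots,a$ of $u^{[z]}$, which are again $u_{a+1}^{a+z}$. So it has an overlap of size $z\ge J/8$.

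For each $m$ there are at least $N/4$ such values of $o+a$, all in $[0,2N)$. The events ``$-i$ is a marker'', for $0\le i<2N$, are disjoint, and each has probability at least $1/(4N)$. The string inserted there is independent of the markers. Summing over $i$ and $m$ gives the bound.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{tail}}

$a)$ For $r=1$ there is nothing to prove. The $j$ edges $\{i,n-j+i\}$, $1\le i\le j$, form disjoint paths. Hence they contain a matching with $\ell\ge j/2$ edges. Let $X$ count the edges of this matching whose ends carry equal letters. It is a sum of $2r$-wise independent Bernoulli variables of mean $m_2$, so $\E(X-\ell m_2)^{2r}\le C\ell^r$. On $R_n(j)$ we have $X=\ell$. Markov's inequality gives
\begin{equation}\label{single}
\P(R_n(j))\le Cj^{-r}\qquad(1\le j<n).
\end{equation}
For $r\ge2$, the sum over $j\ge k$ is at most $Ck^{1-r}$.

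$b)$ Let $J=8k$. On the $2J$ sites of a pair $(u,v)$, let $G_z$ join $v_i$ to $u_{i+z}$ for all $i\in\Z_J$. These $J$ matchings have $J$ edges each, and no common edges. The weights $\pi_z=J^{-r}$ satisfy \eqref{weights}. By Lemma \ref{match} there is a $d$-wise independent law $Q$ with
\[
Q(\mathcal E_J)\ge c\,(J/8)\,J^{-r}.
\]
Take $N=n$, let $\mu$ be the product measure, and apply Lemma \ref{station} to $\P=\mu[\nu(Q,n)]$. \qed

\subsection{Proof of Corollary \ref{moments}}

For $\beta<r-1$, sum the tail bound of Theorem \ref{tail} $a)$. For $\beta>r-1$, part $b)$ gives $\E S_{8k}^\beta\ge ck^{\beta+1-r}$, which is unbounded.

There remains $\beta=r-1$, where $r\ge2$. For $1\le j\le n/2$, let $G_j$ be the matching with edges $\{i,n-j+i\}$, $1\le i\le j$. Put
\[
H=\sum_{j\le n/2}\frac1j,\qquad\pi_j=\frac{j^{-r}}{2\sqrt H}.
\]
These weights satisfy \eqref{weights}. The law given by Lemma \ref{match} has
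\[
\E S_n^{r-1}\ge c\sum_j\pi_j\,j^{r-1}=\frac c2\sqrt H,
\]
which tends to infinity with $n$. \qed

\subsection{Proof of Corollary \ref{eight}}

Tightness follows from Theorem \ref{tail} $a)$ with $r=2$.

Fix $\varepsilon>0$ and put $j=\lceil\varepsilon N\rceil$. If $S_n\ge\varepsilon n$ for some $N\le n<2N$, then $x_1^j$ occurs again after a shift $s<2N$. That is, $R_{s+j}(j)$ occurs. By \eqref{single} this has probability at most $C/(\varepsilon^2N)$. The Borel--Cantelli lemma, with $N$ running over the powers of two, gives $S_n/n\to0$ almost surely.

Suppose now that $\P$ is stationary and mixing, and let $K\ge k$. The event $\bigcup_{j=k}^KR_n(j)$ is a fixed condition on the first $K$ and the last $K$ letters. So its probability converges as $n\to\infty$. This probability differs from $\P(S_n\ge k)$ by at most $C/K$, uniformly in $n$. Hence $\P(S_n\ge k)$ converges for every $k$, and tightness completes the proof. \qed

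\section{Non-convergence in distribution}

Here we prove Theorem \ref{seven}, so the letters are fair signs and $d=7$. For a set $A$ of sites we write $x_A=\prod_{i\in A}x_i$. A law is $7$-wise independent exactly when $\E x_A=0$ for $1\le|A|\le7$. Call a measure on $\C^\Z$ \emph{admissible} if it is stationary, finitely dependent, $7$-wise independent and invariant under $x\mapsto-x$.

We shall pass from one admissible measure to another, creating long overlaps with a fixed probability and keeping the overlaps created before. This allows the correction of Lemma \ref{mom} to touch only a small fraction of the sites, so the moments to be corrected must have small norm. We make them small by spreading the overlaps over many scales. The obstacle is that the moments which involve nearby sites add up from one scale to the next. The following lemma cancels those separately.

For $z\in\Z_J$, let $|z|_J$ be its cyclic distance to $0$. The \emph{gap} of a pair $\{i,j\}\subset\Z_J$ is $|i-j|_J$. Given an integer $\sigma\ge1$, put $\Gn(A,B)=1/J$ if $A$ and $B$ are pairs with the same gap and this gap is at most $\sigma$. Put $\Gn(A,B)=0$ otherwise. The symbol $\sum_{A,B}$ denotes a sum over non-empty $A,B\subset\Z_J$ with $|A|+|B|\le7$.

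\begin{lem}\label{anti}
Let $\mu$ be admissible, $\sigma\ge1$ and $\delta>0$. For all large $L$, and then for all large $b$, there is a law $Q^-$ of two strings $u,v$ of length $J=bL$ such that:
\begin{itemize}
\item[a)] Each of $u,v$ is a concatenation of $b$ independent $\mu$-strings of length $L$, called its segments. The joint law is invariant under $u\mapsto-u$, under $v\mapsto-v$, and under permutations of the segments of $u$.
\item[b)] $\sum_{A,B}\big(\E\,u_Av_B+\Gn(A,B)\big)^2\le\delta^2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $u^1,\dots,u^b$ be independent $\mu$-strings of length $L$, and let $u$ be their concatenation. Define the vector $\xi$ by
\[
\xi_{ij}=b^{-1/2}\sum_{e=1}^bu^e_iu^e_j,\qquad1\le i<j\le L .
\]
By $4$-wise independence, $\xi$ is centered with identity covariance. It converges in law to a standard Gaussian vector $G$ as $b\to\infty$. Since the second moments agree, Skorokhod's representation gives a coupling for which $\omega_b=\E\,\eu{\xi-G}^2$ tends to $0$.

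Let $\Lambda$ be the matrix with entry $1/L$ at $(ij,i'j')$ when $j-i=j'-i'\le\sigma$, and $0$ elsewhere. It is symmetric, and $\op\Lambda\le1$. So there is a jointly Gaussian pair of standard vectors $G,G'$ with
\[
\E[G'\mid G]=-\Lambda G,\qquad\E[G\mid G']=-\Lambda G'.
\]
Join these couplings into a Markov chain
\[
u,\ \xi,\ G,\ G',\ \xi',\ v,
\]
in which $(v,\xi',G')$ has the same law as $(u,\xi,G)$. Let $Q^-$ be the law of $(u,v)$. Given $\xi$, the law of $u$ is invariant under permuting the segments and under changing the sign of any one of them. The same holds for $v$ given $\xi'$. This proves $a)$.

It also shows that $\E u_Av_B=0$ unless $A$ and $B$ meet every segment in an even number of sites. In that case one of them, say $B$, is a pair inside one segment, and $|A|\in\{2,4\}$. Let $i<j$ be the places of $B$ in its segment. By the permutation symmetry, $\E[v_B\mid\xi',u]=b^{-1/2}\xi'_{ij}$. Moreover
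\[
\E[\xi'\mid u]=-\Lambda\xi+\Delta,\qquad\Delta=\E[\xi'-G'\mid u]+\Lambda\,\E[\xi-G\mid u],
\]
and $\E\,\eu\Delta^2\le4\omega_b$. Thus
\begin{equation}\label{split}
\E\,u_Av_B=-b^{-1/2}\,\E[u_A(\Lambda\xi)_{ij}]+b^{-1/2}\,\E[u_A\Delta_{ij}].
\end{equation}
By $6$-wise independence, the first term on the right is $-\Gn(A,B)$.

For the second term, note that $u_A$ and $u_{A'}$ are orthogonal unless $A$ and $A'$ meet the same segments. Each of our sets $A$ meets at most two segments. So the Gram matrix of the $u_A$ is block diagonal, and its norm is bounded by a constant $C_L$ that does not depend on $b$. Each $(i,j)$ corresponds to $b$ sets $B$. Hence the squares of the second terms in \eqref{split} add up to at most
\[
\sum_{i<j}\sum_A\big(\E[u_A\Delta_{ij}]\big)^2\le4C_L\,\omega_b .
\]
The same bound holds with the roles of $u$ and $v$ exchanged.

There remain the pairs $A,B$ with a common gap $s\le\sigma$, at least one of which is not inside a segment. For them $\E u_Av_B=0$ and $\Gn(A,B)=1/J$. For each $s$ there are at most $2bsJ$ choices of $(A,B)$. So the sum in $b)$ is at most
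\[
8C_L\,\omega_b+2\sigma^2/L .
\]
Take $L$ large, and then $b$ large.
\end{proof}

For two measures on $\C^\Z$, let $D_\ell(\mu,\mu')$ be the supremum of $|\mu(E)-\mu'(E)|$ over the events $E$ that depend on at most $\ell$ coordinates. These coordinates may be arbitrarily far apart.

\begin{prop}\label{step}
Let $\mu$ be admissible, let $K,\ell$ be positive integers, and let $0<\varepsilon<1$. There are an admissible $\mu'$ and an integer $N\ge K$ such that $D_\ell(\mu,\mu')\le\varepsilon$ and
\begin{equation}\label{gain}
\mu'(S_N\ge K)\ge2^{-11},\qquad\mu'\Big(\bigcup_{n=K}^N\{S_n\ge n/8\}\Big)\ge2^{-11}.
\end{equation}
\end{prop}

\begin{proof}
Put $\gamma=\varepsilon/(2\ell)$. Let $M$ be a large integer, to be fixed in terms of $\gamma$ alone, and put $\delta=M^{-1/2}$.

\emph{Step 1: one scale.} Given $\sigma$, take $J=bL$ and $Q^-$ from Lemma \ref{anti}, with $J$ a large multiple of $8$. Let
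\[
\mathcal Z=\{z\in\Z_J:\ |2z|_J>2\sigma\}.
\]
Its complement has at most $8\sigma+2$ elements. Define a law $Q^+$ as follows. Draw a $\mu$-string $u$ of length $J$ and an independent uniform $z\in\Z_J$. If $z\in\mathcal Z$, let $v=\pm u^{[z]}$ with an independent fair sign. Otherwise let $v$ be an independent $\mu$-string.

Let $A,B$ be non-empty with $|A|+|B|\le7$. Under $Q^+$, the random sign and $7$-wise independence show that $\E u_Av_B=0$ unless $A$ and $B$ are pairs. For pairs,
\[
\E\,u_Av_B=\frac1J\,\big|\{z\in\mathcal Z:\ A=B+z\}\big| .
\]
Let $\Gf(A,B)$ be this number when the gap of $B$ exceeds $\sigma$, and $0$ in all other cases. On gaps at most $\sigma$, these moments agree with $\Gn$ except in at most $\sigma J(8\sigma+2)$ entries, where they differ by $1/J$. So, for large $J$, the law $Q=(Q^++Q^-)/2$ satisfies
\begin{equation}\label{cell}
\sum_{A,B}\Big(\E\,u_Av_B-\frac12\Gf(A,B)\Big)^2\le\delta^2,
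\qquad Q(\mathcal E_J)\ge\frac1{32}.
\end{equation}
The second bound holds because $[J/8,J/4]\subset\mathcal Z$ when $J>8\sigma$. Under $Q$, each of $u,v$ is $7$-wise independent, and the sign of either can be changed without changing the joint law.

\emph{Step 2: many scales.} Apply Step 1 successively with $\sigma_1=1$ and $\sigma_m=2J_{m-1}$, to get $J_m=b_mL_m$ and $Q_m$ for $1\le m\le M$. We arrange that $J_1\ge8K$ and that $2J_{m-1}$ divides $J_m$. The numbers $L_*=\min L_m$ and $b_*=\min b_m$ can be made as large as we wish. Put $N=J_M$ and
\[
\nu=\frac1{2M}\sum_{m=1}^M\big(\nu(Q_m,N)+\nu(Q_m,J_m)\big).
\]
In each of these laws the cells cover $\{1,\dots,2N\}$, and the place of a site in its block is its residue modulo $J_m$. Let $\hat\nu_t$ be the off-diagonal tensor of the moments of order $t$ of $\nu$. We claim that, among the orders $1$ to $7$, only $\hat\nu_4$ and $\hat\nu_6$ can be non-zero, and that
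\begin{equation}\label{small}
\|\hat\nu_4\|,\ \|\hat\nu_6\|\le C/\sqrt M
\end{equation}
with an absolute constant $C$.

We treat separately the two families $n_m=N$ and $n_m=J_m$. Under $\nu(Q_m,n_m)$, the mean of $x_F$ factors over the cells. If $|F|\le7$ and this mean is not zero, then each cell that meets $F$ contains a non-empty even part of $F$ in each of its two blocks. So a non-empty $F$ lies in one cell and has size $4$ or $6$. The moment tensors are therefore direct sums over the cells, and the norm of such a sum is the largest norm of a summand. Let $\Phi_m$ be the symmetric tensor of order $4$ given by $\Gf$ in each cell. By \eqref{cell}, the moment tensors of orders $4$ and $6$ are within $C\delta$ of $\Phi_m/2$ and $0$, respectively. It suffices to show that
\begin{equation}\label{sqrtM}
\Big\|\sum_{m=1}^M\Phi_m\Big\|\le16\sqrt M .
\end{equation}

Fix a flattening with $e$ row indices, and write $J=J_m$. The entries of $\Phi_m$ lie in $[0,2/J]$. In a non-zero entry, any three sites leave at most two choices for the fourth. So a row has at most $2(2J)^{3-e}$ non-zero entries, and a column has at most $2(2J)^{e-1}$. The operator norm of a non-negative matrix is at most the geometric mean of its largest row sum and its largest column sum. Thus the flattening has norm at most $8$, and this remains true if we delete some entries.

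Call two sites \emph{$m$-far} if their cyclic distance modulo $J_m$ exceeds $\sigma_m$. A non-zero entry of $\Phi_m$ has residues $i,j$ in the left block and $i-z,j-z$ in the right block, where
\[
|i-j|_J>\sigma_m,\qquad|2z|_J>2\sigma_m,\qquad\text{and hence}\quad|z|_J>\sigma_m .
\]
However these four sites are split into two groups, one group contains an $m$-far pair. This is immediate except for the split $\{i,j-z\},\{j,i-z\}$. For that split, the two differences add up to $2z$, so one of them has cyclic size larger than $\sigma_m$.

We can therefore write the flattening of $\Phi_m$ as $X_m+X'_m$, where each non-zero row of $X_m$ and each non-zero column of $X'_m$ contains an $m$-far pair. Now let $m'<m$. Two sites in one cell of scale $m'$ are never $m$-far, because $\sigma_m\ge2J_{m'}$ and $J_m$ divides $N$. Hence the $X_m$ are supported on disjoint sets of rows, and the $X'_m$ on disjoint sets of columns. Two applications of \eqref{orth} give \eqref{sqrtM}, and so \eqref{small}.

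\emph{Step 3: the correction.} Fix $M$ so that $C\gamma^{-6}/\sqrt M\le\eta$. By \eqref{small} and Lemma \ref{mom}, there are $Y_i\in[-1,1]$ with moments $-\gamma^{-t}\hat\nu_t$ for $1\le t\le7$. Given $Y$, draw independent signs $y_i$ with means $Y_i$. Then multiply all of them by one fair sign, which does not change these moments.

Take an independent $\mu$-string of length $2N$, and overwrite each site $i$ with $y_i$, independently with probability $\gamma$. Call the resulting law $\nu^*$. For $1\le|F|\le7$, the conditional mean of $x_F$ is zero unless all of $F$ is overwritten, because $\mu$ is $7$-wise independent. So $\nu^*$ has moments $-\hat\nu_t$, and $(\nu+\nu^*)/2$ is $7$-wise independent and symmetric. By Lemma \ref{station} $a)$, the measure
\[
\mu'=\mu\big[(\nu+\nu^*)/2\big]
\]
is admissible. Each of the two families of Step 2 has total weight $1/4$ in the inserted law. So Lemma \ref{station} $b)$ and \eqref{cell} give both bounds in \eqref{gain}, since $\frac1{16}\cdot\frac14\cdot\frac1{32}=2^{-11}$.

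\emph{Step 4: closeness to $\mu$.} Let $R\ge1$ be a dependence range of $\mu$, and fix $F\subset\Z$ with $|F|\le\ell$. Cut $F$ into clusters wherever consecutive points are more than $R$ apart. Under $\mu$ the clusters are independent.

Under $\mu'$ we condition on the \emph{plan}. This consists of the markers, all choices of mixture components, the shifts and signs in the cells of law $Q^+$, and the set of overwritten sites. Put a \emph{break} at both ends of each inserted string. If the string has scale $m$, also put a break after every $L_m$-th site, and wherever a rotation wraps around in a right block. An inserted string has at most $4N/L_*$ breaks. So there is a break between two given neighbouring sites with probability at most $2/L_*$.

Call the plan \emph{bad} in any of the following cases:
\begin{itemize}
\item a site of $F$ is overwritten;
\item there is a break inside $[i-R,i+R]$ for some $i\in F$;
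\item in a cell of law $Q^+$, a site of $F$ in the right block is copied from a site within distance $R$ of a site of $F$ in the left block.
\end{itemize}
Since the shifts are uniform, the plan is bad with probability at most
\[
\ell\gamma+\frac{4\ell R+\ell^2(2R+1)}{L_*}.
\]

Fix a plan that is not bad. No cluster is cut by a break. The background, the strings of law $\nu^*$ and the cells are conditionally independent. Outside the cells of law $Q^-$, each cluster is read, up to translation and sign, from a sample of $\mu$. Clusters read from the same sample are read at distance larger than $R$. So these clusters are independent, and each has its law under $\mu$.

In a cell of law $Q^-$, the same is true for each block separately. Let $E$ and $E'$ be events that prescribe the letters of $F$ in the left and right block. The event $E$ involves at most $\ell$ segments. By permuting the segments we get $\lfloor b_*/\ell\rfloor$ independent copies of $E$, and all of them have the same covariance with $E'$. Averaging over the copies and using the Cauchy--Schwarz inequality, we get
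\[
|\mathrm{Cov}(\mathbf 1_E,\mathbf 1_{E'})|\le\lfloor b_*/\ell\rfloor^{-1/2}.
\]
At most $\ell$ cells meet $F$, and each has at most $2^\ell$ pairs $(E,E')$. Altogether,
\[
D_\ell(\mu,\mu')\le\frac\varepsilon2+\frac{4\ell R+\ell^2(2R+1)}{L_*}+\ell\,2^\ell\,\lfloor b_*/\ell\rfloor^{-1/2}.
\]
This is at most $\varepsilon$ when $L_*$ and $b_*$ are large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{seven}]
Let $\mu_0$ be the product measure. For $j\ge1$, obtain $\mu_j$ and $N_j$ from $\mu_{j-1}$ by Proposition \ref{step}, with
\[
K=j,\qquad\varepsilon=2^{-12-j},\qquad\ell=\ell_j=\max\{j,N_1,\dots,N_{j-1}\}.
\]
The finite-dimensional distributions converge. Their limit $\P$ is stationary and $7$-wise independent, and
\begin{equation}\label{limit}
D_{\ell_{j+1}}(\mu_j,\P)\le2^{-12-j}.
\end{equation}

Let $E,E'$ be cylinders. For large $j$, the event $E\cap\tau^{-n}E'$ depends on at most $\ell_{j+1}$ coordinates, whatever $n$ is. Since $\mu_j$ is finitely dependent, \eqref{limit} gives
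\[
\limsup_n\big|\P(E\cap\tau^{-n}E')-\P(E)\P(E')\big|\le3\cdot2^{-12-j}.
\]
Letting $j\to\infty$, we see that $\P$ is mixing.

The two events in \eqref{gain} at stage $j$ depend on $N_j\le\ell_{j+1}$ coordinates. By \eqref{limit}, both have $\P$-probability at least $2^{-12}$. The first gives $\P(S_{N_j}\ge j)\ge2^{-12}$ for all $j$, which proves $a)$.

The second shows that the event $\{\limsup_nS_n/n\ge1/8\}$ has probability at least $2^{-12}$. Deleting the first letter of a string lowers its largest overlap by at most one. So this event is contained in its preimage under the shift. Since $\P$ is ergodic, the event has probability one, which proves $b)$.
\end{proof}

\end{document}
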